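# Adaptive Context Selection Gains a Factor of $k$: Tight Smoothed Simple Regret in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner can gain by choosing which of $k$ subpopulations to sample, when it must recommend one of $n$ treatments for each after $T$ rounds. For worst-case rewards, Shahverdikondori, Etesami and Kiyavash showed that the gain in simple regret is at most of order $k^{1/4}$, and that an allocation fixed in advance is rate-optimal. We show that both conclusions change under any fixed amount of random perturbation of the means.

Suppose the means are independent with densities at most $D$, and let $\lambda=nD$. We determine the optimal regret up to universal constants for every horizon, context distribution $\mathbf p$, intervention budget, and $D\in[4,\infty]$. For long horizons, the passive rate is $\lambda k/T$ and the best fixed allocation gives $\lambda\|\mathbf p\|_{1/2}/T$, while the optimal rate is
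$$\frac{\lambda}{T}+\frac{\lambda^3\|\mathbf p\|_{1/3}}{T^2}.$$
Thus $k$ subpopulations eventually cost no more than one. The gain is of order $k$ for every $\mathbf p$, and it is never larger. Our policy does not need to know $D$. For Bernoulli rewards and continuous priors, we also find the exact leading constant at every budget.

## 1 Introduction

An experimenter who can recruit from chosen subpopulations may use this power in two ways. The first is reweighting, which oversamples small groups according to a plan made in advance. The second is reacting, which moves the budget toward the groups whose best treatment is still in doubt.

Shahverdikondori, Etesami and Kiyavash [SEK26] found that only reweighting matters for the worst-case rate. Sampling proportionally to $p_j^{2/3}$ gives the optimal regret $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$. This improves on passive sampling by at most order $k^{1/4}$, and by nothing when $\mathbf p$ is uniform. They left open what can be gained by spending less on easy subpopulations.

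Their hard instances place a near-tie of order $T^{-1/2}$ in every subpopulation at once. We ask how far their rates can be improved when the adversary controls the means only up to a small random perturbation. Near-ties still determine the regret, but they are now rare, and the learner does not know where they are. Our lower bound identifies two obstacles. Every subpopulation must be screened for a near-tie, which costs $\lambda^3\|\mathbf p\|_{1/3}/T^2$. In addition, no near-tie can receive more than $T$ samples, which costs $\lambda/T$. A matching policy shows that there is no other obstacle.

Besides [SEK26], the closest work is [KAKQ21], which establishes the asymptotic $1/T$ rate of Bayesian simple regret in a single bandit. The benefit of an average sample budget over a fixed one is classical in sequential testing [Che61], and appears in Bayesian best arm identification [JKY24]. Our problem lies between these two settings, because the subpopulations share one fixed budget. Appendix A discusses other work and the origins of our tools.

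**Contributions.**

- We prove a lower bound for all $n,k,T,\mathbf p$, smoothness levels and intervention budgets, and match it without logarithmic factors (Theorems 3.1 and 3.2).
- We show that the largest gain from active selection is of order $k$, and that fixed allocations can lose this entire factor. For uniform $\mathbf p$, the gain starts at $T\asymp\lambda^2k$ and is complete at $T\asymp\lambda^2k^2$ (Corollary 3.3).
- We show that the gain does not require knowing $\mathbf p$ (Theorem 4.1). For Bernoulli rewards and a continuous prior with identically distributed subpopulations, it converges to exactly $k$ (Theorem 4.2).

## 2 Problem Setup

**Notation.** We write $\Delta^{k-1}$ for the probability simplex and $\|\mathbf p\|_s=(\sum_jp_j^s)^{1/s}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

The interaction is that of [SEK26]. There are $n\ge2$ treatments and $k$ subpopulations with weights $p_j>0$ summing to one. Treatment $a$ in subpopulation $j$ has a reward distribution $\nu_{a,j}$ on $[0,1]$ with mean $\mu_{a,j}$. In a *passive* round the subpopulation is drawn from $\mathbf p$ and revealed. In an *active* round the learner chooses it. The learner then picks a treatment and sees an independent reward. After $T$ rounds it recommends treatments $\hat a(j)$, with gaps $\Delta_j=\max_a\mu_{a,j}-\mu_{\hat a(j),j}$.

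A prior is **$D$-smooth** if the $nk$ reward distributions are drawn independently and each mean has a density bounded by $D$. For example, an adversary may choose arbitrary means in $[0,1-1/D]$, after which each is shifted by an independent uniform variable on $[0,1/D]$. The *smoothed simple regret* of a policy $\pi$ is
$$\mathrm{SR}_D(\pi,T,\mathbf p)=\sup_{D\text{-smooth priors}}\ \sum_jp_j\,\mathbb E[\Delta_j].$$
We allow $D\in[4,\infty]$. The value $D=\infty$ permits point masses and gives the criterion of [SEK26].

Put $\lambda=nD$. Our rates are expressed through
$$\psi(x)=\min\Big\{1,\sqrt{\frac nx},\frac\lambda x\Big\},\qquad \varphi(x)=\min\Big\{\psi(x),\frac{\lambda^3}{x^2}\Big\},$$
with $\psi(0)=\varphi(0)=1$. In one subpopulation, $\psi(x)$ is the regret attainable with $x$ samples, and $\varphi(x)$ is the regret attainable with $x$ samples on average. When $D=\infty$, bounds containing $\lambda$ are omitted.

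### 2.1 Policy Classes

For $\alpha\in[0,1]$, let $\Pi_\alpha$ contain the policies with at most $\alpha T$ active rounds. A policy may use the history to decide whether the next round is active. Thus $\Pi_0$ is the passive class and $\Pi_1$ is unrestricted.

The class $\Pi_{\rm hf}$ of *history-free* policies contains those whose sequence of subpopulations is drawn before the experiment. Their treatments may still be chosen adaptively.

We write $\mathrm{SR}^*_\alpha$ and $\mathrm{SR}^*_{\rm hf}$ for the infimum of $\mathrm{SR}_D$ over these classes, allowing knowledge of $\mathbf p$ and $D$.

### 2.2 Within-Subpopulation Bandit Subroutine

Each subpopulation runs its own copy of Algorithm 1, advancing it by one sample whenever that subpopulation is visited.

The algorithm uses a form of median elimination [EMM06], denoted $\mathrm{Halve}(S,t)$. At step $i=0,1,\dots$, this routine samples each remaining treatment $\lceil t(3/2)^i\rceil$ times and keeps the empirically better half, rounded up. It returns the last remaining treatment. All empirical means use fresh samples.

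> **Algorithm 1: Leveled elimination.** Level $0$ outputs treatment $1$ at no cost. For $\ell=1,2,\dots$, run level $\ell$ as follows. Set $S_1=[n]$, and for stages $s=1,\dots,\ell$:
>
> 1. If $|S_s|=1$, output its element and end the level.
> 2. Set $t_s=4^s(4/3)^{\ell-s}$ and $b_s=\mathrm{Halve}(S_s,t_s)$. If $s=\ell$, output $b_s$ and end the level.
> 3. Sample each $a\in S_s$ another $\lceil t_s\rceil$ times, and set $S_{s+1}=\{a\in S_s:\hat\mu_a\ge\hat\mu_{b_s}-2^{-s}\}$.

Let $L(m)$ be the last level completed within $m$ samples. The current recommendation is the output of that level, and the current *precision* is $e(m)=2^{-L(m)}$.

**Lemma 2.1 (Subroutine Guarantee).** *Under any $D$-smooth prior, the expected gap after $m$ samples is $\lesssim\psi(m)$. Reaching precision $\varepsilon$ takes $\lesssim\min\{n/\varepsilon^2,\lambda/\varepsilon\}$ samples in expectation, and gives expected gap $\lesssim\min\{\varepsilon,\lambda\varepsilon^2\}$.*

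## 3 Known Subpopulation Distribution

In this section we show that $\mathrm{SR}^*_\alpha\asymp V_\alpha$, where
$$V_\alpha=\min_{\mathbf r\in\Delta^{k-1}}\ \sum_jp_j\min\big\{\psi(Tp_j),\ \psi(\alpha T)+\varphi(\alpha Tr_j)\big\}.\tag{1}$$
Each subpopulation either relies on its passive samples or receives an average share $r_j$ of the active rounds. In the second case it still cannot do better than it would with all $\alpha T$ of them. After establishing (1), we compare the policy classes and examine the role of the budget.

### 3.1 A Lower Bound and a Matching Policy

**Theorem 3.1 (Smoothed Regret Lower Bound).** *For all $n\ge2$, $k,T\ge1$, $\mathbf p$, $\alpha\in[0,1]$ and $D\in[4,\infty]$,*
$$\mathrm{SR}^*_\alpha\gtrsim V_\alpha,\qquad \mathrm{SR}^*_{\rm hf}\gtrsim\min_{\mathbf q\in\Delta^{k-1}}\sum_jp_j\psi(Tq_j).$$
*The first bound holds under a single prior on Bernoulli rewards, which may be revealed to the learner.*

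**Proof sketch.** Consider long horizons, and draw the means uniformly from an interval of length $1/D$. The two best treatments of a subpopulation differ by about $\varepsilon$ with probability of order $\lambda\varepsilon$. Unless the policy spends $\varepsilon^{-2}$ samples on this event, it incurs regret of order $\lambda\varepsilon^2$. Supplying these samples actively requires both $\varepsilon^{-2}\lesssim\alpha T$ and an average expenditure of order $\lambda/\varepsilon$. These requirements give the terms $\psi(\alpha T)$ and $\varphi(\alpha Tr_j)$. Shorter horizons need a second prior. Complete proofs of all results are in Appendix B. ∎

The matching policy ranks subpopulations by the estimated value of another sample, using the nonincreasing index
$$I(m)=\min\Big\{e(m)^3,\ \frac{e(m)}{m+1}\Big\}.$$
It also caps each subpopulation's share, so that one unresolvable near-tie cannot absorb the whole budget.

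> **Algorithm 2: Capped index policy.** Input: $T$, $\alpha$, and positive weights $w_j$.
>
> 1. Set $B=\lfloor\alpha T/2\rfloor$ and $b=\lfloor B/8\rfloor$. Start a copy of Algorithm 1 for each $j$, and let $m_j$ denote its current sample count.
> 2. Play $T-B$ passive rounds. Call the resulting counts $M_j$.
> 3. In each remaining round, consider the subpopulations that have had fewer than $b$ active rounds, and select one maximizing $w_jI_j(m_j)$. If there is none, play passively and discard the sample.
> 4. Output the current recommendation of each copy.

**Theorem 3.2 (Simple Regret of Algorithm 2).** *With $\mathbf w=\mathbf p$, Algorithm 2 has $\mathrm{SR}_D\lesssim V_\alpha$ simultaneously for all $D\in[4,\infty]$. The history-free bound in Theorem 3.1 is also tight.*

In particular, the policy retains the optimal worst-case rate of [SEK26].

### 3.2 Gap Between Adaptive, History-Free and Passive Policies

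**Corollary 3.3 (The Gain Is $k$).** *Always $\mathrm{SR}_0^*\lesssim k\,\mathrm{SR}_1^*$. If $T\ge\lambda^2/\min_jp_j$, then*
$$\mathrm{SR}^*_0\asymp\frac{\lambda k}{T},\qquad \mathrm{SR}^*_{\rm hf}\asymp\frac{\lambda\|\mathbf p\|_{1/2}}{T},\qquad \mathrm{SR}^*_1\asymp\frac\lambda T+\frac{\lambda^3\|\mathbf p\|_{1/3}}{T^2}.$$
*If also $T\ge\lambda^2k^2$, then $\mathrm{SR}_0^*/\mathrm{SR}_1^*\asymp k$. For uniform $\mathbf p$, the rates are as follows.*

| Horizon | Passive or history-free | Optimal | Gain |
|---|---|---|---|
| $nk\le T\le nD^2k$ | $\sqrt{nk/T}$ | $\sqrt{nk/T}$ | $1$ |
| $nD^2k\le T\le\lambda^2k$ | $\lambda k/T$ | $\lambda k/T$ | $1$ |
| $\lambda^2k\le T\le\lambda^2k^2$ | $\lambda k/T$ | $\lambda^3k^2/T^2$ | $T/(\lambda^2k)$ |
| $T\ge\lambda^2k^2$ | $\lambda k/T$ | $\lambda/T$ | $k$ |

The first row is the rate of [SEK26]. In the last row, the regret has the same order as if every subpopulation had received the entire budget.

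### 3.3 Budgeted Interventions

For uniform $\mathbf p$, the worst-case optimal rate needs no active rounds. Under smoothing, the budget matters.

**Corollary 3.4 (Value of a Budget).** *For uniform $\mathbf p$, $T\ge\lambda^2k$ and $\alpha>0$,*
$$\mathrm{SR}^*_\alpha\asymp\min\Big\{\frac{\lambda k}T,\ \frac{\lambda}{\alpha T}+\frac{\lambda^3k^2}{(\alpha T)^2}\Big\}.$$

Active rounds therefore begin to improve the rate when their number exceeds order $T/k+\lambda\sqrt{kT}$. For long horizons, the gain is of order $1+\alpha k$.

## 4 Unknown Subpopulation Distribution

Algorithm 2 first uses its weights after the passive phase. They can therefore be estimated, as in the EETC algorithm of [SEK26], or simply set equal.

**Theorem 4.1 (Unknown $\mathbf p$).**

1. *With $w_j=M_j+1$, Algorithm 2 has $\mathrm{SR}_D\lesssim V_\alpha$ for all $D$, provided $T\min_jp_j\ge24\ln(2kT)$.*
2. *With $w_j=1$ and $\alpha=1$, it has $\mathbb E[\Delta_j]\lesssim\lambda/T+\lambda^3k^2/T^2$ for every $j$, $T$, $\mathbf p$ and $D$-smooth prior.*

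### 4.1 Exact Constants

Now let the rewards be Bernoulli, and let the means have a continuous joint density $h$ on $[0,1]^{nk}$. Independence is not required. Let $h_j$ be the marginal density for subpopulation $j$, and define
$$\kappa_j=2\sum_{a<b}\int_0^1x(1-x)\int_{[0,x]^{n-2}}h_j(\mu_a=\mu_b=x,\ \mathbf v)\,d\mathbf v\,dx,$$
where $\mathbf v$ lists the other means. This is the single-bandit constant of [KAKQ21]. For the uniform prior it equals $(n-1)/(n+1)$.

**Theorem 4.2 (Exact Value of Active Selection).** *Fix $n,k,\mathbf p,h$ and $\alpha$. As $T\to\infty$,*
$$T\inf_{\Pi_\alpha}\sum_jp_j\mathbb E[\Delta_j]\to\sum_j\frac{p_j\kappa_j}{\alpha+(1-\alpha)p_j},\qquad T\inf_{\Pi_{\rm hf}}\sum_jp_j\mathbb E[\Delta_j]\to\Big(\sum_j\sqrt{p_j\kappa_j}\Big)^2.$$
*The first limit is attained by a policy that knows neither $\mathbf p$ nor $h$.*

If all $\kappa_j$ equal $\kappa>0$, the passive, history-free and unrestricted constants are $\kappa k$, $\kappa\|\mathbf p\|_{1/2}$ and $\kappa$. For $k\ge2$ the constant then decreases strictly in $\alpha$, so the threshold budget of [SEK26] has no counterpart here.

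## 5 Conclusion

We determined the value of active context selection when the means are randomly perturbed. The largest gain rises from order $k^{1/4}$ to order $k$, and for uniform populations all of it comes from reacting to the data. For such populations the gain requires a horizon of at least order $n^2D^2k$, and our lower bound shows that this is unavoidable.

We have not optimized the constants in the finite-horizon results. Those results also assume independent means, and extending them to dependent subpopulations remains open.

# Appendix

Appendix A continues the discussion of earlier work. Appendix B gives the proofs.

## A Further Discussion on Related Work

**Bayesian pure exploration.** For one Bernoulli bandit, [KAKQ21] prove the asymptotic upper bound $\kappa/T$ and a lower bound smaller by a factor of $4.8$. Exact single-bandit constants are studied in [Kat25], and we claim no novelty for the case $k=1$ of Theorem 4.2. Our proof of that theorem adapts the two-stage design of [KAKQ21], who also use the device of swapping the two best means.

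The $x^{-2}$ branch of $\varphi$ reflects the scaling in [Che61]. Its fixed-confidence analogue is studied in [JKY24] and [Shape26], and the latter lists contextual problems as future work. Similar improvements in the exponent occur in active classification under noise conditions [HY15].

**Allocation across bandits.** Adaptive recruitment across subpopulations appears in [DPM11, GGLB11]. For thresholding bandits, [ODGP21] give gap-dependent bounds for index policies, including for a sum-of-gaps loss, and observe that adaptivity can beat a static oracle. Like theirs, our analysis follows the time at which each index crosses a common level. Treating that level as a price per sample goes back at least to [Whi88]. The gains in [BKL26, MXJ26] concern linear models, whereas our subpopulations share no parameters.

**Smoothing and elimination.** Smoothed analysis is due to [ST04]. The bounded-density model and the bound on the gap between the two best options follow [BV06]. Each level of Algorithm 1 is a truncated form of exponential-gap elimination [KKS13]. Its confidence is highest in the early stages, which avoids logarithmic losses.

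## B Omitted Proofs

We use the following standard facts; see [LS20] for the bandit statements.

**(F1)** If two treatments are each sampled at least $t$ times, with counts fixed in advance, their empirical difference exceeds its mean by $x$ with probability at most $e^{-tx^2}$.

**(F2)** If $S$ is a sum of independent variables in $[0,b]$, then $\mathbb P(S\ge t)\le(e\,\mathbb ES/t)^{t/b}$. A binomial variable with mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$, and the same bound holds for exceeding $2m$.

**(F3)** For Bernoulli means in $[1/4,3/4]$, the laws of an adaptive experiment satisfy
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le6\sum_a(\mu_a-\mu'_a)^2\,\mathbb E_\mu N_a,$$
where $N_a$ counts the samples of $a$. For any event $E$, we have $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}/2}$ (Pinsker) and $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}}$ (Bretagnolle–Huber).

The functions $\psi$ and $\varphi$ are continuous and nonincreasing. For $t\ge1$ they satisfy $\psi(x/t)\le t\psi(x)$ and $\varphi(x/t)\le t^2\varphi(x)$. Also $\psi(x)\ge\min\{1,1/x\}$. Hence a binomial variable $M$ with mean at least $x/2$ satisfies
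$$\mathbb E\psi(M)\le4\psi(x)+e^{-x/16}\lesssim\psi(x).\tag{2}$$

### B.1 Proofs of Section 2

Consider one copy of Algorithm 1, run forever. Let $Z_\ell$ be the total cost of levels $0,\dots,\ell$. Let $R_\ell$ be the largest gap among the outputs of levels $\ell,\ell+1,\dots$.

**Lemma B.1 (Moments).** *Under a $D$-smooth prior, with $\varepsilon=2^{-\ell}$, we have $Z_\ell\lesssim n/\varepsilon^2$ surely, and*
$$\mathbb EZ_\ell\lesssim\frac\lambda\varepsilon,\qquad \mathbb EZ_\ell^2\lesssim\frac\lambda{\varepsilon^3}+\frac{\lambda^2}{\varepsilon^2},\qquad \mathbb ER_\ell\lesssim\min\{\varepsilon,\lambda\varepsilon^2\}.$$
*For $\ell\ge1$, also $\mathbb E[R_{\ell-1}Z_\ell^2]\lesssim\lambda/\varepsilon^2+\lambda^2/\varepsilon$.*

**Proof.** The case $\ell=0$ is trivial. In the first three steps we fix the instance $\nu$, and $\|\cdot\|_q$ denotes the $L^q$ norm given $\nu$. Let $a^*$ be an optimal treatment and $d_a=\mu_{a^*}-\mu_a$.

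*Halving.* Step $i$ of $\mathrm{Halve}(S,t)$ involves at most $2|S|2^{-i}$ treatments, so the total cost is at most $16|S|t$.

Suppose the best remaining mean drops by more than $x$ at step $i$. Then at least half of the treatments are worse than the best by more than $x$, yet score at least as well. By (F1) and Markov's inequality, this has probability at most $2\exp(-t(3/2)^ix^2)$. Summing the $L^8$ norms of the drops shows that the total drop has $L^8$ norm $\lesssim t^{-1/2}$.

*Accuracy of level $\ell$.* Call a stage executed if it takes samples. Put
$$G_s=\max_{a\in S_s}\mu_a-\mu_{b_s},\qquad F_s=\max_{a\in S_s}\mu_a-\max_{a\in S_{s+1}}\mu_a,$$
with value zero when the relevant step is not reached. Then $\|G_s\|_8\lesssim2^{-s}$.

Since $b_s\in S_{s+1}$, we have $F_s\le G_s$. Moreover, $F_s=0$ unless a fixed best member of $S_s$ is removed. Given $S_s$ and $b_s$, this has probability at most $\exp(-(4/3)^{\ell-s})$ by (F1). Therefore
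$$\sum_s\|F_s\|_8\lesssim\sum_{s\le\ell}2^{-s}\exp\big(-\tfrac18(4/3)^{\ell-s}\big)\lesssim2^{-\ell}.$$
It follows that $d_{b_s}$, restricted to executed stages, has $L^8$ norm $\lesssim2^{-s}$, and that the output gap has $L^8$ norm $\lesssim2^{-\ell}$. Summing over later levels gives $\|R_\ell\|_8\lesssim\varepsilon$.

*Cost of level $\ell$.* Suppose $d_a\ge4\cdot2^{-s}$. For $a$ to survive stage $s$, either $d_{b_s}>d_a/2$, or its comparison with $b_s$ errs by at least $d_a/4$. By Markov's inequality and (F1), the total probability is $\lesssim(2^sd_a)^{-8}$. Thus, for all $a$ and $s$,
$$\mathbb P(\text{stage }s\text{ is executed and }a\in S_s)\lesssim\min\{1,(2^sd_a)^{-8}\}.$$

An executed stage has $|S_s|\ge2$, so it costs at most $36\,t_s|S_s\setminus\{a^*\}|$. Since $t_s=4^\ell3^{s-\ell}$, this gives the sure bound on $Z_\ell$.

Let $g(z)=\min\{1,z^{-3/2}\}$. Then $\min\{1,(2^sd_a)^{-2}\}\le2^{3(\ell-s)/2}g(2^\ell d_a)$. Because $2^{3/2}<3$, Minkowski's inequality bounds the $L^4$ norm of the level's cost by a constant times
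$$H_\ell=4^\ell\sum_{a\ne a^*}g(2^\ell d_a).$$
As $H_{\ell+1}\ge\sqrt2H_\ell$, we obtain $\|Z_\ell\|_4\lesssim H_\ell$.

*Averaging over the prior.* Let $D<\infty$, so that ties have probability zero. On $\{a\ne a^*\}$, the gap $d_a$ is the maximum of the other means minus $\mu_a$. Conditioning on those means gives
$$\mathbb E\big[g(d_a/\varepsilon)\mathbf 1\{a\ne a^*\}\big]\le D\varepsilon\int_0^\infty g=3D\varepsilon.$$
For two distinct treatments, conditioning on the other $n-2$ means bounds the expected product of such terms by $(3D\varepsilon)^2$. Since $g^2\le g$,
$$\mathbb EH_\ell\le3\lambda/\varepsilon,\qquad \mathbb EH_\ell^2\le3\lambda/\varepsilon^3+9\lambda^2/\varepsilon^2.$$
This proves the bounds on the moments of $Z_\ell$.

Let $\Gamma=\min_{a\ne a^*}d_a$. Either $R_\ell=0$ or $R_\ell\ge\Gamma$, so $R_\ell\le R_\ell^3/\Gamma^2$. Hence
$$\mathbb E[R_\ell\mid\nu]\lesssim\min\{\varepsilon,\varepsilon^3/\Gamma^2\}\le\varepsilon^3H_\ell.$$
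Finally, Cauchy–Schwarz gives $\mathbb E[R_{\ell-1}Z_\ell^2\mid\nu]\lesssim\varepsilon H_\ell^2$. Averaging both bounds completes the proof. ∎

For real $\varepsilon>0$, let $\ell(\varepsilon)$ be the least $\ell\ge0$ with $2^{-\ell}\le\varepsilon$. Lemma B.1 remains valid with $\ell=\ell(\varepsilon)$. For real $m\ge0$, set $W(m)=R_{L(m)}$. This is nonincreasing in $m$ and bounds the gap of the current recommendation.

**Proof of Lemma 2.1.** The second claim is contained in Lemma B.1. For the first, we prove
$$\mathbb EW(m)\lesssim\psi(m).\tag{3}$$
Clearly $W\le1$. For $\varepsilon=C\sqrt{n/m}$ with $C$ a large constant, $Z_{\ell(\varepsilon)}\le m$ surely. This gives the bound $\sqrt{n/m}$.

Next take $\varepsilon=\max\{m^{-1/2},\lambda/m\}$. We have
$$W(m)\le R_{\ell(\varepsilon)}+\sum_{\ell=1}^{\ell(\varepsilon)}R_{\ell-1}\mathbf 1\{Z_\ell>m\}.$$
Bounding each indicator by $Z_\ell^2/m^2$ yields
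$$\mathbb EW(m)\lesssim\min\{\varepsilon,\lambda\varepsilon^2\}+\frac1{m^2}\Big(\frac\lambda{\varepsilon^2}+\frac{\lambda^2}\varepsilon\Big)\lesssim\frac\lambda m.\qquad∎$$

### B.2 Proofs of Section 3

#### B.2.1 Proof of Theorem 3.1

**Lemma B.2 (One Subpopulation).** *For any $x,y,z\ge0$, there is a $D$-smooth prior $Q$ on one Bernoulli bandit with the following property. Suppose a randomized procedure takes $N=N'+N''$ samples, where $\mathbb E[N'\mid\mu]\le x$ for all $\mu$, $N''\le y$ surely, and $\mathbb E_QN''\le z$. Then its expected gap is at least a universal constant times*
$$\rho=\min\{\psi(x),\max\{\psi(y),\varphi(z)\}\}.$$

**Proof.** Let $\eta=1/2160$.

*Case 1: $\eta\rho\ge2/\lambda$.* Set $\varepsilon=\eta\rho$. Independently, each mean is *high* with probability $1/n$ and *low* otherwise. A high mean is uniform on $[\frac12+\varepsilon,\frac12+2\varepsilon]$. A low mean is uniform on $[\frac12-\frac1D,\frac12]$, or equals $\frac12$ if $D=\infty$. This prior is $D$-smooth because $1/(n\varepsilon)\le D$.

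Let $P_0$ be the law given that all means are low, an event of probability at least $1/4$. Then $\mathbb E_0N\le x+4\min\{y,z\}$. Both $v=x$ and $v=\min\{y,z\}$ satisfy $\psi(v)\ge\rho$, and hence $v\le\min\{n/\rho^2,\lambda/\rho\}$. With $\beta=\min\{1,D\varepsilon\}$, we obtain
$$\varepsilon^2\,\mathbb E_0N\le5\eta n\beta,\qquad n\beta\ge2.$$

Let $P_a^0$ be $P_0$ conditioned on $\mu_a\ge\frac12-\varepsilon$, an event of probability $\beta$. Let $P_a^1$ be the law given that only $a$ is high. The means under these laws can be coupled to differ only at $a$, and by at most $3\varepsilon$. By convexity of KL and (F3), the laws of the observations satisfy
$$\frac1n\sum_a\mathrm{KL}(P_a^0\|P_a^1)\le\frac{54\varepsilon^2}{n\beta}\sum_a\mathbb E_0N_a\le270\eta.$$
Also $\frac1n\sum_aP_a^0(\hat a=a)\le1/(n\beta)\le\frac12$. The inequalities of Pinsker and Jensen give
$$\frac1n\sum_aP_a^1(\hat a=a)\le\frac12+\sqrt{135\eta}=\frac34.$$
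Exactly one mean is high with probability at least $1/e$, and missing it costs at least $\varepsilon$. The expected gap is therefore at least $\varepsilon/(4e)$.

*Case 2: $\eta\rho<2/\lambda$.* Draw all means uniformly from $[\frac12-\frac1D,\frac12]$, and set $\varepsilon=\sqrt{\eta\rho/(32\lambda)}<1/(4\lambda)$. The gap $\Gamma$ between the two best means has density $\lambda(1-Ds)^{n-1}$, which is at least $\lambda/2$ for $s\le2\varepsilon$. So $G=\{\varepsilon\le\Gamma\le2\varepsilon\}$ has probability at least $\lambda\varepsilon/2$, and
$$\varepsilon^2\,\mathbb E[N\mid G]\le\varepsilon^2x+\min\{\varepsilon^2y,\ 2\varepsilon z/\lambda\}\le2.$$
The last step uses $\rho\le\lambda/x$, together with either $\rho\le\lambda/y$ or $\rho\le\lambda^3/z^2$.

Swapping the two best means preserves $Q(\cdot\mid G)$ and changes the best treatment. By (F3), the error probabilities at $\mu\in G$ and at its swap sum to at least $\frac12\exp(-24\varepsilon^2\mathbb E[N\mid\mu])$. By Jensen's inequality, the error probability given $G$ is at least $e^{-48}/4$. The expected gap is therefore $\gtrsim\lambda\varepsilon^2\gtrsim\rho$. ∎

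We now prove the theorem. Let $\alpha>0$ and put
$$f_j(z)=\min\{\psi(Tp_j),\max\{\psi(\alpha T),\varphi(z)\}\}.$$
Each function $p_jf_j(z)/z$ decreases continuously and strictly from $\infty$ to $0$. Hence there are $c>0$ and $z_j>0$ such that
$$p_jf_j(z_j)=cz_j\ \text{ for all }j,\qquad\sum_jz_j=\alpha T.$$
Independently for each $j$, use the prior of Lemma B.2 with $(x,y,z)=(Tp_j,\alpha T,2z_j)$. This choice does not depend on the policy.

Given $\pi\in\Pi_\alpha$, let $J$ contain the subpopulations whose expected number of active rounds is at most $2z_j$. Then $\sum_{j\notin J}z_j\le\alpha T/2$.

For $j\in J$, regard all other subpopulations as internal randomness. Let $N'$ and $N''$ count the passive and active visits to $j$. Each passive round shows $j$ with conditional probability $p_j$, so Lemma B.2 applies. Since $f_j(2z)\ge f_j(z)/4$,
$$\sum_jp_j\mathbb E\Delta_j\gtrsim\sum_{j\in J}cz_j\ge\frac12\sum_jp_jf_j(z_j)\ge\frac{V_\alpha}4.$$

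For a history-free policy with expected proportions $\mathbf q$, apply Lemma B.2 to each $j$ with $(x,y,z)=(Tq_j,0,0)$. Taking $\mathbf q=\mathbf p$ also covers $\alpha=0$. ∎

#### B.2.2 Proof of Theorem 3.2

For $u>0$, define
$$\theta(u)=\min\{1,\ (n/u)^{1/3},\ (\lambda/u)^{1/2},\ \lambda u^{-2/3}\}.$$
Solving for each branch of $\varphi$ shows that $\theta(u)=\varphi(u\theta(u))$. We have
$$\theta(u)\le\varphi(x)+x/u\quad(x\ge0),\qquad\theta(u/t)\le t^{2/3}\theta(u)\quad(t\ge1).\tag{4}$$
The first inequality follows by considering $x\le u\theta(u)$ and $x>u\theta(u)$ separately.

For one copy of Algorithm 1, let $\tau(u)$ be the least integer $m\ge0$ with $I(m)\le1/u$.

**Lemma B.3 (Stopping at a Price).** *For all $u>0$ and $m\ge0$,*
$$\mathbb EW(\tau(u))\lesssim\theta(u),\qquad\mathbb E(\tau(u)-m)^+\lesssim u\min\{\theta(u),\psi(m)\}.$$

**Proof.** Write $\tau=\tau(u)$, and let $\varepsilon\ge u^{-1/3}$. By the definition of $I$, either $e(\tau)\le\varepsilon$ or $\tau+1>u\varepsilon$. Hence $W(\tau)\le R_{\ell(\varepsilon)}+W(u\varepsilon)$, and
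$$\mathbb EW(\tau)\lesssim\min\{\varepsilon,\lambda\varepsilon^2\}+\psi(u\varepsilon).$$
The choices $\varepsilon=(n/u)^{1/3}$ and $\varepsilon=u^{-1/3}$ give the second and fourth terms of $\theta$. If $u\le\lambda^3$, the choice $\varepsilon=\sqrt{\lambda/u}$ is allowed and gives the third. If $u>\lambda^3$, the fourth term is smaller than the third. With $W\le1$, this proves the first claim.

If $\tau\ge1$, then $I(\tau-1)>1/u$, so $\tau<u\,e(\tau-1)$ and $e(\tau-1)>u^{-1/3}$. Thus, for every $\varepsilon>0$,
$$\tau\le u,\qquad\tau\le\max\{Z_{\ell(\varepsilon)},u\varepsilon\},\qquad\tau\le Z_{\ell(u^{-1/3})}.$$
We combine these with Lemma B.1.

- The second inequality with $\varepsilon=(n/u)^{1/3}$ gives $\tau\lesssim n^{1/3}u^{2/3}$ surely.
- The third gives $\mathbb E\tau\lesssim\lambda u^{1/3}$.
- We have $\mathbb E\tau^2\lesssim\lambda u$. For $u\le\lambda^3$, use the second inequality with $\varepsilon=\sqrt{\lambda/u}$. For $u>\lambda^3$, use the third.

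Together with $\tau\le u$, these imply $\mathbb E\tau\lesssim u\theta(u)$. They also imply the bound $u\psi(m)$, since $(\tau-m)^+\le\min\{\tau,\tau^{3/2}/\sqrt m,\tau^2/m\}$. ∎

The next lemma converts these expected costs into a guarantee under a fixed total budget.

**Lemma B.4 (Sharing the Budget).** *Condition on the passive counts $\mathbf M$, and allow $\mathbf w$ to depend on them. For $\alpha>0$ and $\mathbf r\in\Delta^{k-1}$, put*
$$U=\sum_jw_j\min\{\psi(M_j),\varphi(\alpha Tr_j)\},\qquad c=\frac U{\alpha T}.$$
*Then Algorithm 2 satisfies*
$$\mathbb E[\Delta_j\mid\mathbf M]\lesssim\min\{\psi(M_j),\ \psi(\alpha T)+\theta(w_j/c)\},\tag{5}$$
$$\sum_jw_j\mathbb E[\Delta_j\mid\mathbf M]\lesssim\sum_jw_j\min\{\psi(M_j),\ \psi(\alpha T)+\varphi(\alpha Tr_j)\}.\tag{6}$$
*Inequality (6) also holds for $\alpha=0$.*

**Proof.** Generate the infinite run of every copy in advance. These runs are independent of each other and of $\mathbf M$. The policy only decides how far to read each one.

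Since $\Delta_j\le W_j(M_j)$, inequality (3) gives the bound $\psi(M_j)$. This settles $\alpha=0$. It also settles $B<8$, because then $\psi(\alpha T)\gtrsim1$. We may therefore assume $B\ge8$, so that $b\asymp B\asymp\alpha T$.

By (4) with $x=\alpha Tr_j$,
$$\sum_jw_j\min\{\psi(M_j),\theta(w_j/c)\}\le U+c\alpha T=2U.\tag{7}$$
So (6) follows from (5).

To prove (5), fix $j$. For integers $s\ge0$, define
$$Y_{i,s}=\min\big\{b,\ \big(\tau_i(w_i/(2^sc))-M_i\big)^+\big\},\qquad E_s=\Big\{\sum_{i\ne j}Y_{i,s}\le B-b\Big\}.$$
We claim that on $E_s$ the final count satisfies
$$m_j\ge\min\{b,\ \tau_j(w_j/(2^sc))\}.\tag{8}$$
Otherwise $j$ stays eligible throughout the last $B$ rounds, with weighted index above $2^sc$. Each of these rounds then goes to a subpopulation whose weighted index exceeds $2^sc$. So each $i\ne j$ receives at most $Y_{i,s}$ of them, and $j$ receives fewer than $b$. The total is less than $B$, a contradiction.

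By Lemma B.3, (4) and (7),
$$\sum_i\mathbb EY_{i,s}\lesssim\frac{2^{2s/3}\cdot2U}{2^sc}\lesssim2^{-s/3}\alpha T.$$
For fixed $s$, the $Y_{i,s}$ are independent and lie in $[0,b]$. Since $B-b\ge7b$, (F2) gives $\mathbb P(E_s^c)\lesssim2^{-7s/3}$.

Let $s^*$ be the first $s$ for which $E_s$ holds. Then $\mathbb E\,2^{2s^*/3}\lesssim1$, and $s^*$ is independent of the run of copy $j$. By (8),
$$\Delta_j\le W_j(b)+W_j\big(\tau_j(w_j/(2^{s^*}c))\big).$$
Conditioning on $s^*$ and applying (3), Lemma B.3 and (4) proves (5). ∎

To prove the theorem, take $\mathbf w=\mathbf p$ and the minimizer $\mathbf r$ of (1) in (6). Averaging over $\mathbf M$, using (2) and the concavity of the minimum, gives $\mathrm{SR}_D\lesssim V_\alpha$.

For the history-free bound, draw subpopulations independently from $\mathbf q$ and run Algorithm 1 in each. Then apply (3) and (2). ∎

#### B.2.3 Proofs of Corollaries 3.3 and 3.4

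We first note that
$$V_1\asymp\psi(T)+\min_{\mathbf q}\sum_jp_j\varphi(Tq_j).$$
The upper bound is immediate. For the lower bound, each inner minimum in (1) is at least $\psi(T)$. It is also at least $\varphi(T(p_j+r_j))\ge\varphi(Tq_j)/4$, where $\mathbf q=(\mathbf p+\mathbf r)/2$.

Since $p_j\psi(Tp_j)\le\psi(T)$, we have $V_0\le k\psi(T)\le kV_1$.

For $\gamma>0$, Hölder's inequality gives $\min_{\mathbf q}\sum_jp_jq_j^{-\gamma}=\|\mathbf p\|_{1/(1+\gamma)}$. Moreover, $\psi(x)\le\lambda/x$ and $\varphi(x)\le\lambda^3/x^2$, with equality when $x\ge\lambda^2$. This gives the passive rate and the other two upper bounds in Corollary 3.3.

For the two lower bounds, replace $q_j$ by $q_j+p_j$. This can only lower the objective, it doubles the total mass, and it makes every argument at least $\lambda^2$. The claim about the ratio follows from $\|\mathbf p\|_{1/3}\le k^2$.

For uniform $\mathbf p$, at least half of the coordinates of any allocation are at most $2/k$. The uniform allocation is therefore optimal up to a constant, so
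$$\mathrm{SR}^*_{\rm hf}\asymp\psi(T/k),\qquad V_\alpha\asymp\min\{\psi(T/k),\ \psi(\alpha T)+\varphi(\alpha T/k)\}.$$
This yields the table, and also Corollary 3.4 when $\alpha T\ge\lambda^2k$. If $\alpha T<\lambda^2k\le T$, then $\varphi(\alpha T/k)\ge1/\lambda\ge\lambda k/T$. Both sides of Corollary 3.4 are then of order $\lambda k/T$. ∎

### B.3 Proofs of Section 4

#### B.3.1 Proof of Theorem 4.1

For part 1, (F2) and a union bound show that $Tp_j/4\le M_j\le2Tp_j$ for all $j$, except with probability at most $1/T$. On this event $w_j\asymp Tp_j$, so (6) bounds the conditional regret by a constant times $V_\alpha$. The exceptional event contributes at most $1/T\le\psi(T)\le V_\alpha$.

For part 2, take uniform $\mathbf r$ in Lemma B.4. Then $c\le k\varphi(T/k)/T$, and (4) gives $\theta(1/c)\le2\varphi(T/k)$. Now apply (5). ∎

#### B.3.2 Proof of Theorem 4.2

In this proof, asymptotic notation may depend on the fixed parameters. Put $\gamma_j=\alpha+(1-\alpha)p_j$, and let $\Phi$ be the standard normal distribution function.

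Consider the region where $a<b$ are the two best treatments of subpopulation $j$. Given a scale $N$, write its points as $\mu^\pm$, with
$$(\mu_{a,j},\mu_{b,j})=\Big(x\pm\frac s{2\sqrt N},\ x\mp\frac s{2\sqrt N}\Big),\qquad s>0.\tag{9}$$
For each sign, $N|\mu_{a,j}-\mu_{b,j}|\,d\mu_{a,j}\,d\mu_{b,j}=s\,ds\,dx$. With $\sigma^2=x(1-x)$, we will use
$$\int_0^\infty2s\,\Phi\Big(-\frac s{2\sigma}\Big)ds=2\sigma^2.\tag{10}$$

*Lower bound.* Let $\beta_j(N)$ be the least expected gap in subpopulation $j$ for a learner who has $N$ samples from it and is told all means outside it. We claim that $\liminf_NN\beta_j(N)\ge\kappa_j$.

Take any sequence of learners. Fix $x\in(0,1)$, $s>0$, and the other means, with those in subpopulation $j$ below $x$. Samples of other treatments carry no information for distinguishing $\mu^+$ from $\mu^-$. We may therefore pad the experiment to exactly $N$ samples from $\{a,b\}$.

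Let $\Lambda$ be the log-likelihood ratio of $\mu^+$ to $\mu^-$. Its increments are $O(N^{-1/2})$. Under $\mu^+$, whichever of $a,b$ is sampled, they have conditional mean $(1+o(1))s^2/(2N\sigma^2)$ and conditional variance $(1+o(1))s^2/(N\sigma^2)$.

By the martingale central limit theorem [HH80], a martingale with uniformly vanishing increments and conditional variances summing to $v+o(1)$ converges in law to $\mathcal N(0,v)$. Hence $\Lambda$ converges in law to $\mathcal N(s^2/(2\sigma^2),s^2/\sigma^2)$. The two error probabilities sum to at least
$$\mathbb E_{\mu^+}\min\{1,e^{-\Lambda}\}\to2\Phi(-s/(2\sigma)).$$
Fatou's lemma, the continuity of $h$, and (10) prove the claim.

A policy in $\Pi_\alpha$ visits $j$ at most $\lfloor\alpha T\rfloor$ times plus the number of occurrences of $j$ among the first $T-\lfloor\alpha T\rfloor$ passive draws. For fixed $\delta>0$, this exceeds $(\gamma_j+\delta)T$ with exponentially small probability. Truncating the policy at that count gives
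$$\mathbb E\Delta_j\ge\beta_j(\lceil(\gamma_j+\delta)T\rceil)-o(1/T).$$
Letting $\delta\to0$ proves the first lower bound.

For a history-free policy, condition on its counts $N_j$. Since $\beta_j$ is nonincreasing, the regret is at least
$$\sum_j\frac{p_j\kappa_j}{N_j+\lceil\delta T\rceil}-o(1/T),$$
uniformly in the counts. Cauchy–Schwarz and $\delta\to0$ prove the second lower bound.

*Upper bound.* Begin with $T_0=\lceil T^{0.9}\rceil$ passive rounds using uniformly random treatments, and set $\eta=T^{-0.4}$. Except with probability $e^{-\Omega(T^{0.1})}$, all empirical means are within $\eta$ of the truth. We work on this event.

Call a treatment a *contender* if its empirical mean is within $2\eta$ of the largest in its subpopulation. Every best treatment is a contender, and every contender has gap at most $4\eta$.

Give $\lfloor\alpha(T-T_0)\rfloor$ active rounds to the first subpopulation with several contenders, if there is one. Play all other rounds passively. In each subpopulation, cycle through the contenders and recommend the one with the largest mean on these new samples. This policy uses neither $\mathbf p$ nor $h$.

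Since $h$ is bounded, the instances with at least two suboptimal pairs $(a,j)$ of gap at most $4\eta$ have prior mass $O(\eta^2)$. They contribute $O(\eta^3)=o(1/T)$ to the regret.

On the remaining instances, subpopulation $j$ incurs regret only if its contenders are exactly its two best treatments. It then receives all the active rounds. For fixed $\delta\in(0,\gamma_j)$, both contenders get at least $(\gamma_j-\delta)T/2$ samples, except with exponentially small probability.

Condition on these counts and use (9) with $N=T$. By (F1), the error probability is at most $e^{-(\gamma_j-\delta)s^2/2}$. For fixed $x$ and $s$, the central limit theorem also bounds it by
$$\Phi\Big(-\frac{s\sqrt{\gamma_j-\delta}}{2\sigma}\Big)+o(1).$$
Dominated convergence and (10) give $\limsup T\,\mathbb E\Delta_j\le\kappa_j/(\gamma_j-\delta)$. Letting $\delta\to0$ proves the first limit.

Finally, run the same policy with $\alpha=0$, drawing subpopulations from a positive vector $\mathbf q$ in place of $\mathbf p$. This policy is history-free and has constant at most $\sum_jp_j\kappa_j/q_j$. The infimum over $\mathbf q$ is $(\sum_j\sqrt{p_j\kappa_j})^2$. ∎
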